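\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\MIAE}{\mathrm{MIAE}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{The curse of dimensionality for Dirichlet kernels and other non-negative kernels on the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the mean integrated absolute error of the Dirichlet kernel density estimator depends on the dimension $d$ of the simplex, and how much can be gained by using any other non-negative kernel. The targets are the Dirichlet densities with parameters in a fixed interval $[a,A]$, $0<a<A$, or their mixtures. Our bounds hold for every $n$ and $d$, with constants that depend only on $a$ and $A$. We show that the smallest worst-case error achievable with a non-random non-negative kernel is of order $\min(1,\sqrt{d}\,n^{-2/(d+4)})$. Up to factors exponential in $d$, a small error therefore requires $d^{d/4}$ observations, whereas exponentially many suffice with a signed kernel. For $a\geq 1$, the Dirichlet kernel estimator with its best non-random bandwidth has a worst-case error of order $\min(1,d\,n^{-2/(d+4)})$ and requires $d^{d/2}$ observations. Dividing it by an explicit constant closes this gap when $a>2$, and no constant closes it when $a<2$.
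\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Density estimation for compositional data takes place on the simplex, where a traditional kernel puts mass outside the support. The Dirichlet kernel estimator of Aitchison and Lauder \cite{AL85} avoids this problem and is non-negative. Its asymptotic theory was developed by Ouimet and Tolosana-Delgado \cite{OT22}. For twice continuously differentiable targets on the $d$-dimensional simplex, they obtained a mean integrated absolute error (MIAE) that is $\OO(n^{-2/(d+4)})$ as $n\to\infty$ with $d$ fixed. Compositions often have many parts, however. The case study in \cite{OT22}, for instance, starts from 25 minerals and merges them into five groups. When $d$ is large, the factor in front of the rate is decisive, because a factor $\kappa$ in the error is a factor $\kappa^{(d+4)/2}$ in the sample size. Our goal is to find the order of this factor for the Dirichlet kernel, and the smallest order that any non-negative kernel can achieve.

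Our main contribution is a lower bound. Take as targets the Dirichlet densities whose $d+1$ parameters lie in a fixed interval $[a,A]$, $0<a<A$. We will prove that every estimator $n^{-1}\sum_{i=1}^n K(\bb{s},\bb{X}_i)$ with a non-random kernel $K\geq 0$ has a worst-case MIAE of at least
\[
c\,\min\big(1,\sqrt{d}\;n^{-2/(d+4)}\big),\qquad n,d\geq 1,
\]
where $c>0$ depends only on $a$ and $A$. Nothing is assumed about the shape, the smoothness or the mass of $K$. The bound is attained, up to a constant, by the logistic-normal kernel. It says that roughly $d^{d/4}$ observations are needed, although the family has only $d+1$ parameters. Non-negativity is the cause, since a signed kernel needs only $C^d$ observations on the same family.

We will then locate the Dirichlet kernel relative to this bound. For $a\geq 1$, its error has the factor $d$ in place of $\sqrt d$, which essentially squares the sample size. For $a>2$, the whole loss comes from the total mass of the estimator, and it is removed by dividing by $(1+b)(1+2b)\cdots(1+db)$, where $b$ is the bandwidth. On such targets, the error bound of \cite{OT22} can thus be improved by a factor of order $\sqrt d$, and by no more as long as the kernel is non-negative. For $a<2$, a part of the loss survives every rescaling.

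The paper is organized as follows. Section~\ref{sec:overview} reviews earlier work. Section~\ref{sec:kernels} defines the estimators and bounds the mass of the Dirichlet kernel. The main results are stated in Section~\ref{sec:results}, translated into sample sizes in Section~\ref{sec:case}, and proved in Section~\ref{sec:proofs}.

\section{Overview of the literature}\label{sec:overview}

Aitchison and Lauder \cite{AL85} proposed both the Dirichlet kernel and the logistic-normal kernel, and Chac\'on et al.\ \cite{CMM11} studied bandwidth matrices for the latter. For $d=1$, Chen \cite{Chen99} found the bias and variance of the Beta kernel estimator, Bouezmarni and Rolin \cite{BR03} studied its MIAE, and Gouri\'eroux and Monfort \cite{GM06} proposed normalizing it. Ouimet and Tolosana-Delgado \cite{OT22} treated every fixed $d$. Their Theorem~3 contains the MIAE bound that we take as our starting point. Dirichlet kernels belong to the class of associated kernels of Kokonendji and Som\'e \cite{KS18}. These are all non-negative, so our lower bound applies to every associated kernel on the simplex.

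Bertin and Klutchnikoff \cite{BK11} and Bertin et al.\ \cite{BGKO23} studied Beta and Dirichlet kernels on H\"older classes. According to \cite{BGKO23}, the Dirichlet kernel estimator attains the minimax $L^p$ rate for smoothness at most $2$ and $p<3$, and misses it for smoothness above $2$ or $p\geq 4$. Gamma kernels are considered in \cite{O26}. In these papers the dimension is fixed, and the negative results concern one family of kernels at a time.

The classical lower bound for the MIAE of non-negative kernels is due to Devroye and Penrod \cite{DP84}, see also \cite{DG85}. It is of order $n^{-2/5}$ and holds at every density on the line, for kernels obtained by translating and scaling a bounded even density with compact support. A bound for arbitrary kernels cannot hold at each density separately, since $K(\bb s,\bb x)=f(\bb s)$ estimates $f$ without error. This is why we work with a family of targets.

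The growth of the sample size with the dimension was tabulated for traditional kernels and normal targets by Silverman \cite{Sil86} and, under absolute error, by Scott and Wand \cite{SW91}. McDonald \cite{McD17} obtained minimax bounds in growing dimension over nonparametric smoothness classes, which are hard for all estimators. Biroli and M\'ezard \cite{BM24} used methods of statistical physics to analyze traditional kernel estimators when $n$ is exponential in $d$. We are not aware of an earlier lower bound that covers all non-negative kernels and is sharp in $n$ and $d$ together, nor of earlier results for Dirichlet kernels in growing dimension.

Our proof borrows two ideas. The first goes back to Korovkin \cite{Kor60}: a positive operator that nearly reproduces a few test functions must be concentrated near the diagonal. The second is the $\chi^2$ bound for mixtures over random signs, from Ingster's theory of minimax testing \cite{IS03}. The resulting scale $\sqrt d$ is related to the one found by Axelrod et al.\ \cite{AGHSV24} for sample amplification.

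\section{Kernels on the simplex: definitions and properties}\label{sec:kernels}

Let $\Sd:=\{\bb s\in[0,1]^d: s_1+\dots+s_d\leq 1\}$, equipped with Lebesgue measure, and write $D:=d+1$. We append the coordinate $s_D:=1-s_1-\dots-s_d$ and regard $\bb s$ as a vector of $\R^D$. The boundary of $\Sd$ is a null set and will be ignored. Logarithms of vectors are taken coordinatewise, and $\bb 1:=(1,\dots,1)$. For $\bb\alpha\in(0,\infty)^D$ with sum $\bar\alpha$, the Dirichlet density is
\[
f_{\bb\alpha}(\bb s):=\frac{\Gamma(\bar\alpha)}{\prod_{j=1}^D\Gamma(\alpha_j)}\prod_{j=1}^D s_j^{\alpha_j-1}.
\]
We will often use its Gamma representation. If $G_j\sim\mathrm{Gamma}(\alpha_j,1)$ are independent and $T:=\sum_j G_j$, then $\bb S:=\bb G/T$ has density $f_{\bb\alpha}$ and is independent of $T$. The variable $Y_j:=\log G_j$ has density $\omega_{\alpha_j}$, where
\[
\omega_\beta(y):=\exp(\beta y-e^y)/\Gamma(\beta).
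\]

A kernel is any measurable function $K:\Sd\times\Sd\to\R$. It may depend on $n$, on $d$ and on the class of targets, but not on the data. Given i.i.d.\ observations $\bb X_1,\dots,\bb X_n$ with density $f$, put
\begin{equation}\label{eq:estimator}
\hat f_K(\bb s):=\frac1n\sum_{i=1}^nK(\bb s,\bb X_i),\qquad \MIAE[\hat f_K;f]:=\EE\,\|\hat f_K-f\|_1 .
\end{equation}
The Dirichlet kernel estimator $\hat f_{n,b}$ with bandwidth $b>0$ corresponds to $K_b(\bb s,\bb x):=f_{\bb s/b+\bb 1}(\bb x)$. Its rescaled version is
\[
\tilde f_{n,b}:=\frac{\hat f_{n,b}}{m_b},\qquad m_b:=\prod_{j=1}^d(1+jb).
\]

For every sample and every $b>0$, we have
\begin{equation}\label{eq:mass}
\int_{\Sd}\tilde f_{n,b}(\bb s)\,\rd\bb s\leq 1 .
\end{equation}
To see this, let $e_x(u):=x^u/\Gamma(u+1)$ for $x>0$ and $u\geq0$. The sharp neo-classical inequality of Hara and Hino \cite{HH10} states that
\[
\theta\sum_{i=0}^k e_x(\theta i)\,e_y(\theta(k-i))\leq e_{x+y}(\theta k),\qquad \theta\in(0,1],\ k\in\N,\ x,y>0 .
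\]
Taking $\theta=u/k$ and letting $k\to\infty$ gives $e_x*e_y\leq e_{x+y}$, where $*$ is convolution on $[0,\infty)$. With $N:=1/b$, the kernel of $\tilde f_{n,b}$ is
\begin{equation}\label{eq:rescaled.kernel}
K_b(\bb s,\bb x)/m_b=N^d\,\Gamma(N+1)\prod_{j=1}^De_{x_j}(Ns_j).
\end{equation}
Its integral in $\bb s$ equals $\Gamma(N+1)\,(e_{x_1}*\dots*e_{x_D})(N)\leq\Gamma(N+1)\,e_1(N)=1$, which proves \eqref{eq:mass}.

Finally, let $\Pi$ be the orthogonal projection of $\R^D$ onto $\mathcal H:=\{\bb z:\sum_jz_j=0\}$. The map $\bb s\mapsto\Pi\log\bb s$ is a diffeomorphism from the interior of $\Sd$ onto $\mathcal H$. The logistic-normal estimator $\check f_{n,h}$ is obtained by smoothing the points $\Pi\log\bb X_i$ with the Gaussian kernel of covariance $h^2I$ on $\mathcal H$, and transporting the resulting density back to $\Sd$. It has the form \eqref{eq:estimator} with $K\geq0$, and it integrates to one.

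\section{Main results}\label{sec:results}

We fix $0<a<A<\infty$. In every statement, the class of targets $\mathcal F_d$ may be either of the following:
\begin{itemize}
\item the family $\{f_{\bb\alpha}:\bb\alpha\in[a,A]^D\}$;
\item the set of all mixtures of members of this family.
\end{itemize}
The lower bounds are proved for the first class, so they hold for every class that contains it. The upper bounds are proved for the second. If $a\geq3$, the targets are twice continuously differentiable on $\Sd$, as assumed in \cite{OT22}.

The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $a$ and $A$. In particular, \emph{no constant depends on $n$ or $d$}. We write $u\lesssim v$ if $u\leq Cv$, and $u\asymp v$ if $u\lesssim v\lesssim u$. We also set
\[
\MIAE[\hat f;\mathcal F_d]:=\sup_{f\in\mathcal F_d}\MIAE[\hat f;f],\qquad \gamma:=\min(a,1),\qquad q:=\min(\max(a,1),2).
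\]

The first theorem gives the best error that a non-negative kernel can achieve.

\begin{theorem}[Non-negative kernels]\label{thm:main}
For all $n,d\geq1$,
\[
\inf_{K\geq0}\MIAE[\hat f_K;\mathcal F_d]\asymp\inf_{h>0}\MIAE[\check f_{n,h};\mathcal F_d]\asymp\min\big(1,\sqrt d\;n^{-2/(d+4)}\big).
\]
\end{theorem}

When $n^{1/d}$ is much smaller than $d^{1/4}$, the estimator and the target are nearly singular. This remains true if the kernel is selected from a long list after seeing the data.

\begin{theorem}[Singularity below the threshold]\label{thm:singular}
Let $K_1,\dots,K_M$ be non-negative kernels such that $\EE\int\hat f_{K_k}\leq2$ for every $k$ and every $f\in\mathcal F_d$. Then there is an $f\in\mathcal F_d$ for which
\[
\EE\int_{\Sd}\min\Big(f,\sum_{k=1}^M\hat f_{K_k}\Big)\leq CM\exp\big(-c\,d^{1/4}n^{-1/d}\big).
\]
In particular, if $\int K_k(\bb s,\bb x)\,\rd\bb s=1$ for all $k$ and $\bb x$, then every convex combination $\hat f$ of $\hat f_{K_1},\dots,\hat f_{K_M}$, with weights that may depend on the data, satisfies
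\[
\MIAE[\hat f;\mathcal F_d]\geq2-2CM\exp\big(-c\,d^{1/4}n^{-1/d}\big).
\]
\end{theorem}

For example, suppose that $n\leq d^{(1/4-\eta)d}$ for a fixed $\eta>0$, and that a bandwidth selector chooses among polynomially many (in $d$) non-negative kernels of unit mass. Then the worst-case error tends to $2$, its largest possible value, as $d\to\infty$.

The next theorem shows that the sign condition cannot be dropped.

\begin{theorem}[Signed kernels]\label{thm:signed}
For all $n,d\geq1$, there is a real-valued kernel $K$ with $\MIAE[\hat f_K;\mathcal F_d]\leq C^dn^{-1/3}$.
\end{theorem}

We now turn to the estimator studied in \cite{OT22}.

\begin{theorem}[Dirichlet kernel]\label{thm:dirichlet}
For all $n,d\geq1$,
\[
\inf_{b>0}\MIAE[\hat f_{n,b};\mathcal F_d]\asymp\min\big(1,d\,n^{-2\gamma/(d+4\gamma)}\big).
\]
If $a\neq1$, the lower bound already holds at the single target $f_{a\bb 1}$.
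\end{theorem}

The constant $m_b$ tends to $1$ as $b\to0$ for each fixed $d$. Nevertheless, dividing by it changes the power of $d$ when $a>1$.

\begin{theorem}[Rescaled Dirichlet kernel]\label{thm:rescaled}
Assume that $a\notin\{1,2\}$. For all $n,d\geq1$,
\[
\inf_{b>0}\MIAE[\tilde f_{n,b};\mathcal F_d]\asymp\inf_{b,r>0}\MIAE[r\hat f_{n,b};\mathcal F_d]\asymp\min\big(1,d^{1/q}\,n^{-2\gamma/(d+4\gamma)}\big).
\]
\end{theorem}

For $a>2$ we have $q=2$ and $\gamma=1$, so $\tilde f_{n,b}$ is optimal among non-negative kernels, up to a constant that is free of $n$ and $d$. For $a<2$, no non-random multiple of $\hat f_{n,b}$ has this property. This includes $a=1$, because the class grows when $a$ decreases. We do not determine the exact order in Theorem~\ref{thm:rescaled} for $a\in\{1,2\}$.

\begin{remark}
The proper density $\hat f_{n,b}/\int\hat f_{n,b}$ is at $L^1$ distance $|1-\int\tilde f_{n,b}|\leq\|\tilde f_{n,b}-f\|_1$ from $\tilde f_{n,b}$. It therefore satisfies the upper bound of Theorem~\ref{thm:rescaled} as well. It is not of the form \eqref{eq:estimator}, and we claim no lower bound for it.
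\end{remark}

\section{Case study: compositions with many parts}\label{sec:case}

For $1\leq\kappa\leq D$, we have $1\leq\kappa^{4\gamma/(d+4\gamma)}\leq D^{4/(d+4)}\leq3$, and hence
\begin{equation}\label{eq:kappa}
\kappa\,n^{-2\gamma/(d+4\gamma)}\asymp\big(\kappa\,n^{-2\gamma/d}\big)^{d/(d+4\gamma)}.
\end{equation}
The same holds with $1$ in place of $\gamma$. The theorems therefore give necessary and sufficient conditions for consistency in growing dimension.

\begin{corollary}[Consistency]
Let $d\to\infty$ and $n=n(d)$. The worst-case error over $\mathcal F_d$ can be made to tend to zero
\begin{itemize}
\item[(i)] with a non-random non-negative kernel if and only if $n^{1/d}/d^{1/4}\to\infty$;
\item[(ii)] with $\hat f_{n,b}$ and a non-random $b$ if and only if $n^{1/d}/d^{1/(2\min(a,1))}\to\infty$;
\item[(iii)] with $\tilde f_{n,b}$ and a non-random $b$, for $a\notin\{1,2\}$, if and only if $n^{1/d}/d^{1/(2\min(a,2))}\to\infty$.
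\end{itemize}
\end{corollary}

Similarly, fix an error level that is small enough in terms of $a$ and $A$. The smallest sample size that reaches it satisfies $\log n=\sigma\,d\log d+\OO(d)$, with $\sigma$ given in Table~\ref{tab:exponents}. Small values of $a$ describe compositions in which some parts are much smaller than the average part. They leave the exponent of the logistic-normal kernel unchanged, while the exponent of the Dirichlet kernel grows without bound as $a\to0$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Kernel & $a<1$ & $1<a<2$ & $a>2$\\
\hline
Dirichlet & $1/(2a)$ & $1/2$ & $1/2$\\
Rescaled Dirichlet & $1/(2a)$ & $1/(2a)$ & $1/4$\\
Logistic-normal, and best non-negative kernel & $1/4$ & $1/4$ & $1/4$\\
Best signed kernel & $0$ & $0$ & $0$\\
\hline
\end{tabular}
\caption{The exponent $\sigma$ in the required sample size $d^{\sigma d}e^{\OO(d)}$.}
\label{tab:exponents}
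\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof.main}

We first describe the argument for the lower bound. For $K\geq0$, define the positive measure
\[
\mu_{\bb\alpha,\bb s}(\rd\bb x):=K(\bb s,\bb x)\frac{f_{\bb\alpha}(\bb x)}{f_{\bb\alpha}(\bb s)}\,\rd\bb x,\qquad R(\bb\alpha,\bb s):=\mu_{\bb\alpha,\bb s}(\Sd).
\]
Its mass $R(\bb\alpha,\bb s)$ is the ratio of $\EE\hat f_K(\bb s)$ to $f_{\bb\alpha}(\bb s)$ when the target is $f_{\bb\alpha}$. The normalizing constant of the Dirichlet density cancels, so that
\begin{equation}\label{eq:laplace}
R(\bb\alpha+\bb u,\bb s)=\int e^{\langle\bb u,\log\bb x-\log\bb s\rangle}\mu_{\bb\alpha,\bb s}(\rd\bb x).
\end{equation}
A small bias means that this Laplace transform is close to $1$. It stays close to $1$ when every parameter is moved by $\pm t$ with $t\asymp D^{-1/4}$ (Lemma~\ref{lem:perturbation}). Since the measure is positive, it must then be concentrated near $\bb s$ (Lemma~\ref{lem:localization}). Observations rarely fall that close to $\bb s$ (Lemma~\ref{lem:ball}), so the estimator fluctuates (Lemma~\ref{lem:fluctuation}).

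\begin{lemma}\label{lem:perturbation}
There are a probability density $\nu$ on $[a,A]$ and a number $t_0>0$, depending only on $a$ and $A$, with the following property. Let $\bb\alpha$ have i.i.d.\ coordinates with density $\nu$, let $\bb S$ have conditional density $f_{\bb\alpha}$, and let $\bb Z$ be uniform on $\{-1,1\}^D$ and independent of $(\bb\alpha,\bb S)$. Put $t:=t_0D^{-1/4}$. Then $\bb\alpha+t\bb Z\in[a,A]^D$ and, for every measurable $E\subseteq[a,A]^D\times\Sd$,
\[
\PP\big((\bb\alpha+t\bb Z,\bb S)\in E\big)\leq2\sup_{\bb\beta\in[a,A]^D}\Big(\int_{\{\bb s:(\bb\beta,\bb s)\in E\}}f_{\bb\beta}(\bb s)\,\rd\bb s\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:perturbation}]
Take $\nu=u^2$, where $u$ is continuously differentiable, supported in the middle third of $[a,A]$, and $\int u^2=1$. Let $t_0\leq\min((A-a)/3,a/4)$. This gives the first claim. Realize $\bb S$ through the Gamma representation. The pairs $(\alpha_j+tZ_j,Y_j)$ are then i.i.d.\ with density
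\[
Q(\beta,y)=\tfrac12\big\{\nu(\beta+t)\,\omega_{\beta+t}(y)+\nu(\beta-t)\,\omega_{\beta-t}(y)\big\}.
\]
We compare $Q$ with $Q_0(\beta,y):=\bar\nu(\beta)\,\omega_\beta(y)$, where $\bar\nu(\beta):=\{\nu(\beta+t)+\nu(\beta-t)\}/2$. On the set where $\bar\nu>0$, put
\[
w(\beta):=\frac{\nu(\beta+t)-\nu(\beta-t)}{2\bar\nu(\beta)},\qquad L_\tau:=\frac{\omega_{\beta+\tau}(y)}{\omega_\beta(y)}=\frac{e^{\tau y}\,\Gamma(\beta)}{\Gamma(\beta+\tau)} .
\]
Then
\[
\frac Q{Q_0}-1=\frac{L_t+L_{-t}-2}2+w\,\frac{L_t-L_{-t}}2 .
\]
The first two derivatives of $L_\tau$ in $\tau$ are bounded in $L^2(\omega_\beta)$, uniformly for $\beta\in[a,A]$ and $|\tau|\leq a/4$, because $\beta+2\tau\geq a/2$. By Taylor's formula,
\[
\int(Q/Q_0-1)^2\,\omega_\beta(y)\,\rd y\lesssim t^4+t^2w(\beta)^2 .
\]
Moreover,
\[
\int w^2\bar\nu\leq\int\{u(\beta+t)-u(\beta-t)\}^2\,\rd\beta\leq4t^2\int(u')^2 .
\]
Hence $\iint Q^2/Q_0\leq1+Ct^4$. The likelihood ratio of $Q^{\otimes D}$ with respect to $Q_0^{\otimes D}$ thus has second moment at most $\exp(Ct_0^4)$, which is at most $4$ if $t_0$ is small enough. Under $Q_0^{\otimes D}$, the conditional density of $\bb S$ given $\bb\beta$ is $f_{\bb\beta}$. The Cauchy--Schwarz inequality concludes the proof.
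\end{proof}

Until the end of Section~\ref{sec:proof.singular}, the pair $(\bb\alpha,\bb S)$ and the number $t$ are those of Lemma~\ref{lem:perturbation}. Let
\[
\mathcal B(\bb s,\rho):=\{\bb x\in\Sd:\|\log\bb x-\log\bb s\|_2\leq\rho\}.
\]

\begin{lemma}\label{lem:localization}
Suppose that $K\geq0$ and that $\int|R(\bb\beta,\bb s)-1|f_{\bb\beta}(\bb s)\,\rd\bb s\leq\e$ for all $\bb\beta\in[a,A]^D$. Then, for all $\rho,\eta>0$,
\[
\PP\big(\mu_{\bb\alpha,\bb S}(\mathcal B(\bb S,\rho)^c)\geq\eta\big)\leq300\,\Big(\frac{\e}{\eta\,\{\cosh(t\rho/2)-1\}}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:localization}]
By Markov's inequality and Lemma~\ref{lem:perturbation}, for every $z>0$,
\[
\PP\big(|R(\bb\alpha,\bb S)-1|\geq z\big)\leq\sqrt{\e/z},\qquad\PP\big(|R(\bb\alpha\pm t\bb Z,\bb S)-1|\geq z\big)\leq2\sqrt{\e/z}.
\]
In particular, these three values of $R$ are almost surely finite, and
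\[
\Delta:=R(\bb\alpha+t\bb Z,\bb S)+R(\bb\alpha-t\bb Z,\bb S)-2R(\bb\alpha,\bb S)
\]
satisfies $\PP(\Delta\geq z)\leq10\sqrt{\e/z}$. On the other hand, \eqref{eq:laplace} gives, with $\bb y:=\log\bb x-\log\bb S$,
\[
\Delta=2\int\big\{\cosh(t\langle\bb Z,\bb y\rangle)-1\big\}\,\mu_{\bb\alpha,\bb S}(\rd\bb x).
\]
Both the integrand and the measure are non-negative.

For a fixed $\bb y$, we have $\EE\langle\bb Z,\bb y\rangle^4\leq3\|\bb y\|_2^4$, so the Paley--Zygmund inequality yields $\PP(|\langle\bb Z,\bb y\rangle|\geq\|\bb y\|_2/2)\geq3/16>1/6$. Condition on a value of $(\bb\alpha,\bb S)$ for which the mass outside $\mathcal B(\bb S,\rho)$ is at least $\eta$. The fraction of this mass on which $|\langle\bb Z,\bb y\rangle|\geq\rho/2$ lies in $[0,1]$ and has mean at least $1/6$. It is therefore at least $1/12$ with probability at least $1/12$. When this happens, $\Delta\geq z_0:=\eta\{\cosh(t\rho/2)-1\}/6$. The probability in the statement is thus at most $12\,\PP(\Delta\geq z_0)\leq120\sqrt{\e/z_0}$, and $120\sqrt6<300$.
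\end{proof}

\begin{lemma}\label{lem:ball}
For all $\bb\beta\in[a,A]^D$, $\bb s\in\Sd$ and $\rho>0$, we have $\int_{\mathcal B(\bb s,\rho)}f_{\bb\beta}\leq(C\rho^2/d)^{d/2}$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ball}]
If $\bb X$ has density $f_{\bb\beta}$, then $\Pi\log\bb X=\Pi\bb Y$ in the Gamma representation. The densities $\omega_{\beta_j}$ are bounded by a constant $C$, so the density of $\Pi\bb Y$ at $\bb z\in\mathcal H$ is
\[
\int_\R\prod_{j=1}^D\omega_{\beta_j}\big(z_j+\tau/\sqrt D\big)\,\rd\tau\leq\sqrt D\,C^d\leq(\sqrt2\,C)^d .
\]
If $\bb X\in\mathcal B(\bb s,\rho)$, then $\Pi\bb Y$ lies in a fixed $d$-dimensional ball of radius $\rho$. The volume of such a ball is at most $(2\pi e\rho^2/d)^{d/2}$.
\end{proof}

\begin{lemma}\label{lem:fluctuation}
There is an absolute constant $c_*\in(0,1)$ with the following property. Let the target be $f_{\bb\beta}$, let $K\geq0$, and fix $\bb s$. Suppose that $R(\bb\beta,\bb s)\leq2$, and that some set $\mathcal B$ satisfies $\mu_{\bb\beta,\bb s}(\mathcal B)\geq1/4$ and $\int_{\mathcal B}f_{\bb\beta}\leq\delta\leq1/16$. Then
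\[
\EE\,|\hat f_K(\bb s)-f_{\bb\beta}(\bb s)|\geq c_*\,f_{\bb\beta}(\bb s)\,(1+n\delta)^{-1/2}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:fluctuation}]
The variables $V_i:=K(\bb s,\bb X_i)/f_{\bb\beta}(\bb s)-R(\bb\beta,\bb s)$ are i.i.d.\ and centered, and
\[
\EE\big[|V_1|;\,\bb X_1\in\mathcal B\big]\geq1/4-2\delta\geq1/8 .
\]
Let $J:=\{i:\bb X_i\in\mathcal B\}$. Given $\bb X_1\in\mathcal B$, the mean of $|J|$ is at most $1+n\delta$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\EE\Big(\sum_{i=1}^nV_i^2\Big)^{1/2}\geq\EE\sum_{i\in J}\frac{|V_i|}{\sqrt{|J|}}\geq\frac n8\,(1+n\delta)^{-1/2}.
\]
By the Marcinkiewicz--Zygmund inequality, $\EE|\sum_iV_i|$ is at least an absolute constant times the left-hand side. Finally, the triangle and Jensen inequalities give $\EE|n^{-1}\sum_iV_i|\leq2\,\EE|\hat f_K(\bb s)/f_{\bb\beta}(\bb s)-1|$.
\end{proof}

Two elementary steps will be used again later, so we state them for a general $\kappa\in[1,D]$ and a general exponent $g\in\{1,\gamma\}$. First, if $0<\e\leq c_*/4$, then
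\begin{equation}\label{eq:balance.lower}
\e\geq\frac{c_*}2\Big\{1+n\Big(\frac{C_1\e}\kappa\Big)^{d/(2g)}\Big\}^{-1/2}\quad\Longrightarrow\quad\e\gtrsim\kappa\,n^{-2g/(d+4g)}.
\end{equation}
Indeed, the hypothesis gives $n(C_1\e/\kappa)^{d/(2g)}\geq c_*^2/(8\e^2)$. It remains to solve for $\e$ and use \eqref{eq:kappa}.

Second, suppose that a family of estimators indexed by $\lambda$ has worst-case error at most
\begin{equation}\label{eq:balance.upper}
C\kappa\lambda^{-g}+(C_2\lambda)^{d/4}n^{-1/2}\qquad\text{for all }\lambda\geq\kappa^{1/g},
\end{equation}
and that one member of the family has worst-case error at most $3$. Then the best member has worst-case error $\lesssim\min(1,\kappa\,n^{-2g/(d+4g)})$. To see this, take $\lambda=n^{2/(d+4g)}/C_2$. If this value is smaller than $\kappa^{1/g}$, then $\kappa\,n^{-2g/(d+4g)}>C_2^{-g}$ and the bound $3$ suffices.

\medskip\noindent\emph{The lower bound.}
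Let $K\geq0$, and let $\e>0$ be an upper bound for $\MIAE[\hat f_K;\mathcal F_d]$. We may assume that $\e$ is below a small constant. By Jensen's inequality, the hypothesis of Lemma~\ref{lem:localization} holds. Apply that lemma with $\eta=1/4$ and $\rho^2=C_0\e\sqrt D$. Since
\[
\cosh(t\rho/2)-1\geq t^2\rho^2/8=t_0^2C_0\e/8,
\]
the probability in the lemma is at most $1/4$ when $C_0$ is large enough. Also, $\PP(|R(\bb\alpha,\bb S)-1|\geq1/2)\leq2\e\leq1/4$. With probability at least $1/2$, we therefore have
\[
R(\bb\alpha,\bb S)\leq2\qquad\text{and}\qquad\mu_{\bb\alpha,\bb S}(\mathcal B(\bb S,\rho))\geq1/4 .
\]
By Lemma~\ref{lem:ball}, we can then apply Lemma~\ref{lem:fluctuation} with $\delta=(C_1\e/\sqrt D)^{d/2}$, which is at most $1/16$ because $\e$ is small. Integrating over $\bb s$ and $\bb\alpha$ gives $\e\geq(c_*/2)(1+n\delta)^{-1/2}$. The lower bound follows from \eqref{eq:balance.lower} with $\kappa=\sqrt D$ and $g=1$.

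\medskip\noindent\emph{The upper bound.}
The $L^1$ distance is invariant under changes of variables, so we work on $\mathcal H$. Let $h\leq1$. For the target $f_{\bb\beta}$, the mean $p_h$ of the Gaussian kernel estimator is the density of $\Pi(\bb Y+h\bb W)$, where $\bb W$ is an independent standard normal vector of $\R^D$. Let $\omega:=\bigotimes_j\omega_{\beta_j}$. Applying $\Pi$ does not increase $L^1$ distances, so the heat equation shows that the $L^1$ norm of the bias is at most
\[
\frac{h^2}2\Big\|\sum_j\partial_j^2\omega\Big\|_1=\frac{h^2}2\,\EE\Big|\sum_{j=1}^D\big\{(\beta_j-G_j)^2-G_j\big\}\Big|\lesssim h^2\sqrt D .
\]
Here we used that the summands are independent and centered, with bounded variances.

The variance of the estimator at $\bb z$ is at most $n^{-1}(2\pi h^2)^{-d/2}p_h(\bb z)$. Since $\|\Pi\bb y\|_1\leq2\|\bb y\|_1$, the Cauchy--Schwarz inequality gives
\[
\Big(\int_{\mathcal H}\sqrt{p_h}\Big)^2\leq\int_{\mathcal H}p_h(\bb z)\,e^{a\|\bb z\|_1/4}\,\rd\bb z\int_{\mathcal H}e^{-a\|\bb z\|_1/4}\,\rd\bb z\leq\sqrt D\,\Big(\frac8a\Big)^d\prod_{j=1}^D\EE\,e^{a(|Y_j|+|W_j|)/2}\leq C^d .
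\]
The bias and $p_h$ are linear in the target, so both bounds extend to mixtures. We obtain \eqref{eq:balance.upper} with $\lambda=h^{-2}$, $\kappa=\sqrt D$ and $g=1$. The error of $\check f_{n,h}$ never exceeds $2$, and the theorem follows.

\subsection{Proof of Theorem~\ref{thm:singular}}\label{sec:proof.singular}

Put $\theta:=d^{1/4}n^{-1/d}$. Since $\min(f,\sum_k\hat f_{K_k})\leq\sum_k\min(f,\hat f_{K_k})$, it is enough to show, for a single kernel $K$, that the average of $\EE\int\min(f_{\bb\alpha},\hat f_K)$ over $\bb\alpha$ is at most $Ce^{-c\theta}$. The hypothesis of Lemma~\ref{lem:localization} holds with $\e=3$.

Fix $(\bb\alpha,\bb s)$ and distinguish whether or not some observation falls in $\mathcal B(\bb s,\rho)$. By Lemma~\ref{lem:ball},
\[
\EE\min\big(1,\hat f_K(\bb s)/f_{\bb\alpha}(\bb s)\big)\leq n\,(C\rho^2/d)^{d/2}+\min\big\{1,\mu_{\bb\alpha,\bb s}(\mathcal B(\bb s,\rho)^c)\big\}.
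\]
Choose $\rho^2=c_1d\,n^{-2/d}$, with $c_1$ so small that the first term is at most $e^{-d}\leq e^{-\theta}$. Then $t\rho/2\geq c_2\theta$. We may assume that $c_2\theta\geq2$, as the claim is trivial otherwise, and then $\cosh(t\rho/2)-1\geq e^{c_2\theta}/4$. By Lemma~\ref{lem:localization} with $\eta=e^{-c_2\theta/3}$, the second term has mean $\lesssim e^{-c_2\theta/3}$ under the law of $(\bb\alpha,\bb S)$. This proves the first claim.

For the second, note that $\hat f$ is a probability density with $\hat f\leq\sum_k\hat f_{K_k}$, and that $\|\hat f-f\|_1=2-2\int\min(f,\hat f)$.

\subsection{Proof of Theorem~\ref{thm:signed}}

From now on, $\bb\alpha$ is non-random. Write $\bb y:=\log(D\bb x)$. By Stirling's formula and the inequality $\max(\log v,0)\leq v$, we have, for $\bb\alpha\in[a/2,2A]^D$,
\begin{equation}\label{eq:normalization}
f_{\bb\alpha}(\bb x)=k_{\bb\alpha}D^De^{\langle\bb\alpha-\bb 1,\bb y\rangle},\qquad C^{-D}\leq k_{\bb\alpha}\leq C^D,\qquad\sum_{j=1}^D\max(y_j,0)\leq D,
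\end{equation}
where $k_{\bb\alpha}:=D^{-\bar\alpha}\,\Gamma(\bar\alpha)/\prod_j\Gamma(\alpha_j)$. Let $f_0:=f_{a\bb 1}$. For $\bb\alpha\in[a,A]^D$, it follows that $e^{\langle\bb\alpha-a\bb 1,\bb y\rangle}\leq C^D$ and $f_{\bb\alpha}\leq C^Df_0$.

Choose an $(a/8)$-net of $[a,A]^D$ for the maximum norm, with at most $C^D$ points. Let $k\geq1$ be the integer with $n^{1/3}<2^k\leq2n^{1/3}$. Let $\mathcal V\subseteq L^2(f_0)$ be spanned by the functions $e^{\langle\bb\beta-a\bb 1,\bb y\rangle}P(\bb y)$, where $\bb\beta$ is in the net and $P$ is a polynomial of degree less than $k$. Then $\dim\mathcal V\leq C^D2^{k+D}$.

Given $\bb\alpha$, pick a net point $\bb\beta$ within distance $a/8$ and put $z:=\langle\bb\alpha-\bb\beta,\bb y\rangle$. The inequality $|e^z-\sum_{i<k}z^i/i!|\leq2^{-k}e^{2|z|}$ shows that the squared distance from $f_{\bb\alpha}/f_0$ to $\mathcal V$ is at most
\[
C^D4^{-k}\int(e^{4z}+e^{-4z})f_0=C^D4^{-k}\sum_{\pm}\frac{k_{a\bb 1}}{k_{a\bb 1\pm4(\bb\alpha-\bb\beta)}}\leq C_1^D4^{-k}.
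\]
By convexity, the same bound holds for $f/f_0$ whenever $f\in\mathcal F_d$.

Let $(\phi_i)$ be an orthonormal basis of $\mathcal V$ and define $K(\bb s,\bb x):=f_0(\bb s)\sum_i\phi_i(\bb s)\phi_i(\bb x)$. The mean of $\hat f_K/f_0$ is the orthogonal projection of $f/f_0$ onto $\mathcal V$. Therefore,
\[
\MIAE[\hat f_K;f]^2\leq\EE\int\frac{(\hat f_K-f)^2}{f_0}\leq C_1^D4^{-k}+\frac1n\sum_i\int\phi_i^2f\leq C_2^D\Big(4^{-k}+\frac{2^k}n\Big)\leq3\,C_2^D\,n^{-2/3}.
\]
Since $D\leq2d$, the theorem follows.

\subsection{Proof of Theorems~\ref{thm:dirichlet} and \ref{thm:rescaled}}

Write $N:=1/b$, $\lambda:=N/D$ and $\tilde f_b:=\EE\tilde f_{n,b}$. From $x/2\leq\log(1+x)\leq x$ on $[0,1]$, we get
\begin{equation}\label{eq:mb}
\frac d{4\lambda}\leq\log m_b\leq\frac d{2\lambda},\qquad\lambda\geq1 .
\end{equation}
For $\beta,u>0$, define
\[
\varphi_\beta(u):=\log\frac{\Gamma(u+\beta)}{\Gamma(u+1)\,u^{\beta-1}} .
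\]
When the target is $f_{\bb\alpha}$, integrating \eqref{eq:rescaled.kernel} against it gives the exact formula
\begin{equation}\label{eq:exact}
\frac{\tilde f_b(\bb s)}{f_{\bb\alpha}(\bb s)}=e^{\Lambda(\bb s)},\qquad\Lambda(\bb s):=\sum_{j=1}^D\varphi_{\alpha_j}(Ns_j)-\varphi_{\bar\alpha}(N).
\end{equation}
We will also use that, if $\bb S$ has density $f_{\bb\alpha}$ with $\bb\alpha\in[a,A]^D$, then
\begin{equation}\label{eq:tail}
\PP(DS_j\leq v)\leq2\,\PP(G_j\leq2Av)\lesssim\min(1,v^a),\qquad v>0 .
\end{equation}
The first inequality holds because $T$ is independent of $\bb S$ and $\PP(T\leq2AD)\geq1/2$.

Lemma~\ref{lem:phi} below describes $\varphi_\beta$. Lemmas~\ref{lem:bias} and \ref{lem:bias.lower} estimate the bias, and Lemma~\ref{lem:stochastic} deals with the fluctuations.

\begin{lemma}\label{lem:phi}
If $\beta\geq1$, then $0\leq\varphi_\beta(u)\leq\beta(\beta-1)/(2u)$. If $\beta\leq1$, then $\varphi_\beta\leq0$. Uniformly for $\beta\in[a,A]$ and $u>0$,
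\[
|u\varphi_\beta'(u)|\asymp\frac{|\beta-1|}{1+u},\qquad|\varphi_\beta(u)|\lesssim\log\Big(1+\frac1u\Big),\qquad\Big|\varphi_\beta(u)-\frac{\beta(\beta-1)}{2u}\Big|\lesssim\min(u^{-1},u^{-2}).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:phi}]
We have $\varphi_\beta(u)-\varphi_\beta(u+1)=\beta\log(1+1/u)-\log(1+\beta/u)$, and both $\varphi_\beta$ and $\varphi_\beta'$ vanish at infinity. Differentiating and summing,
\[
\varphi_\beta'(u)=-\beta(\beta-1)\sum_{k\geq0}\frac1{(u+k)(u+k+1)(u+k+\beta)} .
\]
This gives the signs. For $\beta\geq1$, the $k$th term is at most $\{(u+k)^{-2}-(u+k+1)^{-2}\}/2$. The series is then at most $1/(2u^2)$, and the first claim follows by integration.

For $\beta=2$, the series telescopes to $1/\{2u(u+1)\}$. For $\beta\in[a,A]$, each term differs from the corresponding term with $\beta=2$ by a factor that is $\asymp1$ and is within $C/(1+u)$ of $1$. This gives the estimate for $\varphi_\beta'$, and integration gives the estimate for $|\varphi_\beta|$. It also gives the last estimate for $u\geq1$. For $u\leq1$, the last estimate follows from $\log(1+1/u)\leq1/u$.
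\end{proof}

\begin{lemma}\label{lem:bias}
Let $\lambda\geq1$ and let the target be $f_{\bb\alpha}$ with $\bb\alpha\in[a,A]^D$.
\begin{itemize}
\item[(i)] We have $\|\tilde f_b-f_{\bb\alpha}\|_1\lesssim D\lambda^{-\gamma}$.
\item[(ii)] If $a>1$ and $a\neq2$, then $\|\tilde f_b-f_{\bb\alpha}\|_1\lesssim D^{1/q}\lambda^{-1}+D\lambda^{-q}$.
\item[(iii)] If $a>1$, there is a constant $\lambda_0$ such that $\|m_b\tilde f_b-f_{\bb\alpha}\|_1\geq d/(8\lambda)$ for $\lambda\geq\lambda_0$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:bias}]
Let $\bb S$ have density $f_{\bb\alpha}$. By \eqref{eq:mass} and \eqref{eq:exact},
\begin{equation}\label{eq:negative.part}
\|\tilde f_b-f_{\bb\alpha}\|_1\leq2\int\max(f_{\bb\alpha}-\tilde f_b,0)\leq2\,\EE\max(-\Lambda(\bb S),0).
\end{equation}
Lemma~\ref{lem:phi} gives $\varphi_{\bar\alpha}(N)\leq\bar\alpha^2/(2N)\lesssim D/\lambda$. If $a\geq1$, the other terms of $\Lambda$ are non-negative, and (i) follows. If $a<1$, then (i) follows from Lemma~\ref{lem:phi} and \eqref{eq:tail}, because
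\[
\EE\log\Big(1+\frac1{NS_j}\Big)=\int_0^\infty\frac{\PP(DS_j\leq v)}{v(1+\lambda v)}\,\rd v\lesssim\lambda^{-a}.
\]

Now let $a>1$ and $a\neq2$. By Lemma~\ref{lem:phi},
\begin{equation}\label{eq:Lambda.lower}
\Lambda(\bb S)\geq\frac{\Xi}{2N}-C\sum_{j=1}^D\min\{(NS_j)^{-1},(NS_j)^{-2}\},\qquad\Xi:=\sum_{j=1}^D\frac{\alpha_j(\alpha_j-1)}{S_j}-\bar\alpha(\bar\alpha-1).
\end{equation}
By \eqref{eq:tail}, the mean of each minimum is at most a constant times
\begin{equation}\label{eq:remainder}
\int_0^{1/\lambda}\frac{v^a}{\lambda v^2}\,\rd v+\int_{1/\lambda}^\infty\frac{\min(1,v^a)}{\lambda^2v^3}\,\rd v\lesssim\lambda^{-q}.
\end{equation}
To handle $\Xi$, let $H:=\sum_j\alpha_j(\alpha_j-1)/G_j$, so that $\EE H=\bar\alpha$. Since $T$ is independent of $\bb S$ and $\EE[1/T]=1/(\bar\alpha-1)$,
\[
\Xi=(\bar\alpha-1)\,\EE[H-\bar\alpha\mid\bb S].
\]
In particular, $\EE\,\Xi=0$ and $\EE|\Xi|\leq AD\,\EE|H-\bar\alpha|$. If $a>2$, the summands of $H$ have bounded variances, so $\EE|H-\bar\alpha|\lesssim\sqrt D$. If $1<a<2$, their tails satisfy $\PP(1/G_j>x)\lesssim x^{-a}$, and truncation at $L:=D^{1/a}$ gives
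\[
\EE|H-\bar\alpha|\lesssim(DL^{2-a})^{1/2}+DL^{1-a}=2D^{1/a}.
\]
In both cases, $\EE|\Xi|/N\lesssim D^{1/q}/\lambda$. Together with \eqref{eq:negative.part}--\eqref{eq:remainder}, this proves (ii).

For (iii), we may lower $a$ to $3/2$ if $a=2$. By $e^x-1\geq x$, \eqref{eq:mb}, \eqref{eq:Lambda.lower}, \eqref{eq:remainder} and $\EE\,\Xi=0$,
\[
\|m_b\tilde f_b-f_{\bb\alpha}\|_1\geq m_b\,\EE\,e^{\Lambda(\bb S)}-1\geq\log m_b+\EE\,\Lambda(\bb S)\geq\frac d{4\lambda}-CD\lambda^{-q}.
\]
The claim follows because $q>1$.
\end{proof}

The next lemma isolates the part of the bias that no rescaling can remove.

\begin{lemma}\label{lem:bias.lower}
Let $a\neq1$ and let the target be $f=f_{a\bb 1}$. There is a constant $v_0\in(0,1/2]$ such that, for all $\lambda,r>0$ and $v\in(0,v_0]$,
\[
\|r\tilde f_b-f\|_1\gtrsim\frac{\min(1,Dv^a)}{1+\lambda v}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:bias.lower}]
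Let $\bb S$ have density $f$ and let $k:=\lfloor D/2\rfloor\geq D/3$. For $i\leq k$, put $T_i:=S_{2i-1}+S_{2i}$ and $U_i:=S_{2i-1}/T_i$. The $U_i$ are i.i.d.\ $\mathrm{Beta}(a,a)$ and independent of $(T_1,\dots,T_k)$. We condition on the latter vector and write $N_i:=NT_i$. Up to an additive constant, $\Lambda(\bb S)$ then equals $\sum_i\xi_i(U_i)$, where
\[
\xi_i(u):=\varphi_a(N_iu)+\varphi_a(N_i(1-u)).
\]
By Lemma~\ref{lem:phi}, for $u\leq1/2$, the first term contributes at least $c/(1+N_iu)$ in absolute value to $u\xi_i'(u)$, and the second contributes at most $Cu/(1+N_iu)$. Hence, for a small enough $v_0$, the function $\xi_i$ is monotone on $(0,v_0]$ and satisfies $|u\xi_i'(u)|\gtrsim1/(1+N_iu)$ there.

Since $\sum_iT_i\leq1$, at least $k/2$ indices have $T_i\leq2/k$, and thus $N_i\leq6\lambda$. For such an index, the images under $\xi_i$ of $(0,v/4]$ and $[v/2,v]$ are separated by a gap of length at least $2\eta$, where $\eta:=c/(1+\lambda v)\leq1$. Each of these two intervals has $\mathrm{Beta}(a,a)$ probability $\gtrsim v^a$. Therefore $\PP(|\xi_i(U_i)-z|\geq\eta)\gtrsim v^a$ for every $z\in\R$.

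Let $\bb S'$ be obtained from $\bb S$ by replacing the $U_i$ with independent copies $U_i'$. The variables $\zeta_i:=\xi_i(U_i)-\xi_i(U_i')$ are conditionally independent and symmetric. L\'evy's inequality \cite[Proposition~2.3]{LT91} gives
\[
\PP\Big(\Big|\sum_i\zeta_i\Big|\geq\eta\Big)\geq\frac12\,\PP\Big(\max_i|\zeta_i|\geq\eta\Big)\gtrsim\min(1,Dv^a).
\]
We now remove the conditioning. We have $\sum_i\zeta_i=\Lambda(\bb S)-\Lambda(\bb S')$, and $\bb S'$ has the same law as $\bb S$. So $|\Lambda(\bb S)+\log r|\geq\eta/2$ with probability $\gtrsim\min(1,Dv^a)$. On this event, $|re^{\Lambda(\bb S)}-1|\geq\eta/4$. Taking expectations concludes the proof.
\end{proof}

\begin{lemma}\label{lem:stochastic}
Let $\lambda\geq1$.
\begin{itemize}
\item[(i)] For every target density, $\EE\|\tilde f_{n,b}-\tilde f_b\|_1\leq(C\lambda)^{d/4}n^{-1/2}$.
\item[(ii)] For every $\bb s$ in a set of $f_{a\bb 1}$-probability at least $3/4$, there is a set $\mathcal B$ with $\int_{\mathcal B}f_{N\bb s+a\bb 1}\geq1/2$ and $\int_{\mathcal B}f_{a\bb 1}\leq(C/\lambda)^{d/2}$.
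\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stochastic}]
The kernel \eqref{eq:rescaled.kernel} is largest at $\bb x=\bb s$. As in \cite[Lemma~2]{OT22}, we apply Stirling's bounds at this point. We have $\Gamma(u+1)\geq\sqrt{2\pi u}\,(u/e)^u$ for $u>0$, and the reverse inequality holds up to a factor $2$ for $u\geq1$. The kernel is therefore at most
\[
\bar K(\bb s):=2\Big(\frac N{2\pi}\Big)^{d/2}\prod_{j=1}^Ds_j^{-1/2},\qquad\text{and}\qquad\int_{\Sd}\bar K=\frac{2\sqrt\pi\,(N/2)^{d/2}}{\Gamma(D/2)}\leq(C\lambda)^{d/2}.
\]
The variance of $\tilde f_{n,b}(\bb s)$ is at most $\bar K(\bb s)\tilde f_b(\bb s)/n$. Now (i) follows from the Cauchy--Schwarz inequality and \eqref{eq:mass}.

For (ii), let $\ell(\bb x):=\sum_j|\log(Dx_j)|$. By \eqref{eq:normalization} and \eqref{eq:tail}, the mean of $\ell$ under $f_{a\bb 1}$ is $\lesssim D$. So the set $\{\bb s:\ell(\bb s)\leq C_1D\}$ has probability at least $3/4$ for a large enough $C_1$. Fix $\bb s$ in this set, and let $\bb X$ have density $f_{N\bb s+a\bb 1}$. The digamma function satisfies $\log u-1/u\leq\Psi(u)\leq\log u$, so
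\[
-\EE\log(DX_j)=\Psi(N+aD)-\Psi(Ns_j+a)-\log D\leq\log(1+a)+1/a-\log(Ds_j).
\]
Since $\ell(\bb x)\leq2D-\sum_j\log(Dx_j)$, we get $\EE\,\ell(\bb X)\leq C_2D$. Also, the variances of the coordinates of $\bb X$ sum to at most $1/N$. By Markov's inequality, $\bb X$ belongs with probability at least $1/2$ to
\[
\mathcal B:=\big\{\bb x:\|\bb x-\EE\bb X\|_2^2\leq4/N,\ \ell(\bb x)\leq4C_2D\big\}.
\]
The volume of $\mathcal B$ is at most $\{8\pi e/(Nd)\}^{d/2}\leq(C/\lambda)^{d/2}D^{-d}$. By \eqref{eq:normalization}, we have $f_{a\bb 1}\leq C^dD^d$ on $\mathcal B$. This proves (ii).
\end{proof}

We can now prove the two theorems.

\medskip\noindent\emph{The upper bounds.}
The bounds in Lemma~\ref{lem:bias}(i) and (ii) extend to mixtures by linearity. If $a\notin\{1,2\}$, they combine with Lemma~\ref{lem:stochastic}(i) to show that $\tilde f_{n,b}$ satisfies \eqref{eq:balance.upper} with $\kappa=D^{1/q}$ and $g=\gamma$. For $a>1$, we use here that $D\lambda^{-q}\leq D^{1/q}/\lambda$ when $\lambda\geq D^{1/q}$. The error of $\tilde f_{n,b}$ is at most $2$ by \eqref{eq:mass}. This gives the upper bound in Theorem~\ref{thm:rescaled}.

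For $\lambda\geq D$, \eqref{eq:mass} and \eqref{eq:mb} imply $\|\hat f_{n,b}-\tilde f_{n,b}\|_1\leq m_b-1\leq D/\lambda\leq1$. In particular, the error of $\hat f_{n,b}$ is then at most $3$. By Lemmas~\ref{lem:bias}(i) and \ref{lem:stochastic}(i), the estimator $\hat f_{n,b}$ satisfies \eqref{eq:balance.upper} with $\kappa=D$ and $g=\gamma$, for every $a$. This gives the upper bound in Theorem~\ref{thm:dirichlet}.

\medskip\noindent\emph{The lower bounds.}
For $a>2$, the lower bound in Theorem~\ref{thm:rescaled} is a special case of Theorem~\ref{thm:main}. For $a=1$, the lower bound in Theorem~\ref{thm:dirichlet} follows from the one for the smaller interval $[(1+A)/2,A]$.

In the remaining cases, take the target $f=f_{a\bb 1}$ and let $\e:=\MIAE[r\hat f_{n,b};f]$. For Theorem~\ref{thm:dirichlet}, put $r=1$ and $\kappa=D$. For Theorem~\ref{thm:rescaled}, let $r$ be arbitrary and put $\kappa=D^{1/q}$. We claim that
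\begin{equation}\label{eq:bias.final}
\e\geq\|r\,m_b\tilde f_b-f\|_1\gtrsim\min(1,\kappa\lambda^{-\gamma})\qquad\text{for all }\lambda>0 .
\end{equation}
The first inequality is Jensen's. For the second, there are three cases.
\begin{itemize}
\item If $a<1$, apply Lemma~\ref{lem:bias.lower} with $v=v_0\min(1,1/\lambda)$.
\item If $1<a<2$ and $\kappa=D^{1/a}$, apply Lemma~\ref{lem:bias.lower} with $v=v_0D^{-1/a}$.
\item If $a>1$, $r=1$ and $\kappa=D$, apply Lemma~\ref{lem:bias}(iii) for $\lambda\geq\lambda_0$, and Lemma~\ref{lem:bias.lower} with $v=v_0$ for $\lambda<\lambda_0$.
\end{itemize}

We may assume that $\e$ is below a small constant. Then \eqref{eq:bias.final} gives $\lambda^{-\gamma}\lesssim\e/\kappa$. Hence $\lambda\geq1$, and the bound $(C/\lambda)^{d/2}$ of Lemma~\ref{lem:stochastic}(ii) is at most
\[
\delta:=(C_3\e/\kappa)^{d/(2\gamma)}\leq1/16 .
\]
We use the notation of Section~\ref{sec:proof.main} for the kernel $rK_b$. The measure $\mu_{a\bb 1,\bb s}$ has density $R(a\bb 1,\bb s)f_{N\bb s+a\bb 1}$. By Markov's inequality, $|R(a\bb 1,\bb s)-1|<1/2$ outside a set of $f$-probability at most $2\e\leq1/4$. By Lemma~\ref{lem:stochastic}(ii), the hypotheses of Lemma~\ref{lem:fluctuation} therefore hold on a set of $f$-probability at least $1/2$. Integrating over this set gives $\e\geq(c_*/2)(1+n\delta)^{-1/2}$. By \eqref{eq:balance.lower}, we conclude that $\e\gtrsim\kappa\,n^{-2\gamma/(d+4\gamma)}$, which completes the proof of both theorems.

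\end{document}
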